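\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{Submodular Sequencing from a Few Rounds of Samples:\\ Exact Ratios and a Golden-Ratio Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yuan and Tang showed how to rank items for a sum of submodular functions of curvature $c$, given one batch of random sequences and their utilities. We ask how far their guarantee can be improved with $r$ batches, each designed after seeing the earlier ones. We prove that the optimal ratio with polynomially many samples is
\[
\frac{(1-c)\,\big(1-(1-c)^r\big)}{1-(1-c^2)(1-c)^r}
\]
if and only if $\sum_{i=2}^{r+1}(1-c)^i\le 1$. This condition holds for all $r$ exactly when $c\ge(3-\sqrt5)/2$. When it fails, a strictly better ratio is achievable, and the formula still gives the distance from the optimal ratio to $1-c$ within a factor of two. In particular, no fixed number of batches reaches $1-c$, although a single batch does so for set functions.
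\end{abstract}

\section{Introduction}
Many selection problems in machine learning have diminishing returns, and the order of the selected items often matters. \emph{Sequential submodular maximization} \citep{asadpour} models both features. Given a ground set $\Omega$ of $n$ items and monotone submodular functions $f_1,\dots,f_k$, it asks for a sequence $\pi$ of $k$ items that maximizes $F(\pi)=\sum_{t=1}^k f_t(\pi_{[t]})$, where $\pi_{[t]}$ consists of the first $t$ items of $\pi$. In online retail, $f_t$ accounts for the purchases of customers who stop browsing after $t$ products.

A retailer does not know these functions. It only sees how well each displayed list performs as a whole. \citet{yuan} studied this setting with one batch of uniformly random lists of uniformly random length. For functions of curvature $c$, they obtained the ratio
\[
\max\Big\{(1-c)^2,\ \alpha\cdot\frac{1-c}{1+c-c^2}\Big\},\qquad \alpha=\binom{n-k}{k}\Big/\binom{n}{k}.
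\]

There is a natural target for improving this result. If all $f_t$ are multiples of one set function, then the lists of length one reveal the value of each item, and sorting by this value gives the ratio $1-c$. For general $f_t$, the value of an item to patient customers is mixed with its value to impatient ones. One might hope to separate the two with a better experiment, or with a follow-up experiment designed after the first.

We show that no fixed number of experiments reaches this target, and we determine what each further experiment is worth. Let $\gamma_r(c)$ be the best ratio achievable with $r$ rounds of polynomially many samples, and let
\begin{equation}\label{eq:rho}
\rho_r(c)=\frac{(1-c)\,\big(1-(1-c)^r\big)}{1-(1-c^2)(1-c)^r}.
\end{equation}
Theorem~\ref{thm:main} states that $\gamma_r(c)\ge\rho_r(c)$, with equality if and only if
\begin{equation}\label{eq:cond}
(1-c)^2+(1-c)^3+\dots+(1-c)^{r+1}\le 1 .
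\end{equation}
It also states that $1-c-\gamma_r(c)\ge\frac12(1-c-\rho_r(c))>0$ for all $c$ and $r$. For example, at $c=1/2$ the optimal ratios for one, two and three rounds are $2/5$, $6/13$ and $14/29$.

For $r=1$, formula (\ref{eq:rho}) reduces to the familiar constant $\frac{1-c}{1+c-c^2}$. Our contribution concerns $r\ge2$. It consists of a family of instances that hides the best items through $r$ rounds, and an algorithm that beats (\ref{eq:rho}) exactly where this family stops being tight.

\section{Related Work}
When the functions are known, \citet{asadpour} gave an optimal $(1-1/e)$-approximation for sequential submodular maximization. Optimization from samples was introduced by \citet{limitations}. For a set function of curvature $c$ and uniformly random feasible sets, \citet{power} obtained the ratio $\frac{1-c}{1+c-c^2}$ and a matching hard instance built from good, bad and poor items. The closest work to ours is \citet{yuan}. We reuse their matching subroutine, their comparison with a random sequence, and their estimation argument. We also use the standard splitting of a function of bounded curvature into a modular part and a monotone submodular part, as in \citet{svw}.

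Rounds of queries for set functions were studied by \citet{adaptive} and \citet{llv}, under bounded curvature by \citet{sampling}, and recently in the one-round unconstrained case by \citet{graur}. From this literature we take the idea of nested random layers, of which each round uncovers one. \citet{origin} showed that allowing queries only at bases of a matroid lowers the optimal ratio from $1-c/e$ to $1/(1+c)$, with no limit on rounds. No hard instance for a single set function can give a bound below $1-c$ in our model, because singletons may be sampled. The new ingredient of our construction is to hide \emph{which customers} an item's value comes from.

\section{Preliminaries and Problem Formulation}
Fix $c\in(0,1)$ and an integer $r\ge1$, and write $\beta=1-c$ and $\rho_r=\rho_r(c)$. Constants in $O(\cdot)$ depend only on $c$ and $r$. Let $f(i\mid S)=f(S\cup\{i\})-f(S)$. A monotone submodular function $f$ with $f(\emptyset)=0$ \emph{has curvature $c$} if $f(i\mid S)\ge\beta f(\{i\})$ whenever $i\notin S$.

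The following numbers govern both the algorithm and the hard instance:
\[
Z=1-(1-c^2)\beta^r,\qquad h_l=\frac{c\beta(\beta^l-\beta^r)}{Z}\quad(0\le l\le r).
\]
Direct substitution gives
\begin{gather}
h_0=c\rho_r,\qquad h_r=0,\qquad \beta(1-h_{l-1})+h_l=\rho_r=\beta-\frac{c^2\beta^{r+1}}{Z}\quad(1\le l\le r),\label{eq:rec}\\
c-h_0-h_1=\frac{c^2}{Z}\Big(1-\sum_{i=2}^{r+1}\beta^i\Big).\label{eq:thr}
\end{gather}
Thus condition (\ref{eq:cond}) says that $h_0+h_1\le c$.

\subsection{Utility Function}
An instance consists of functions $f_1,\dots,f_k$ of curvature $c$ on $n\ge2k$ items. This is the range in which $\alpha>0$. A sequence has at most $k$ distinct items, and we put $\pi_{[t]}=\pi$ when $t>|\pi|$. Let $\pi^*$ be a sequence of length $k$ that maximizes $F(\pi)=\sum_{t}f_t(\pi_{[t]})$.

Let $u_j(S)=\sum_{i\in S}f_j(\{i\})$ and $g_j=f_j-\beta u_j$. By the curvature assumption, $g_j$ is monotone and submodular. Since $f_j\le u_j$, we have $g_j\le cf_j\le cu_j$. Writing $U(\pi)=\sum_j u_j(\pi_{[j]})$ and $H(\pi)=\sum_j g_j(\pi_{[j]})$, we get
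\begin{equation}\label{eq:split}
F=\beta U+H,\qquad 0\le H\le cF\le cU .
\end{equation}

\subsection{Problem Formulation}
In each of $r$ rounds, an algorithm submits a batch of sequences. The batch may be random and may depend on all earlier rounds. For each submitted $\pi$, the algorithm receives an independent observation in $[0,\delta]$ with mean $F(\pi)$. It then returns a sequence $\pi^\diamond$, which need not have been sampled. The algorithm knows $c$.

The model of \citet{yuan} has one round of \emph{two-stage uniform} samples: a uniform length in $\{1,\dots,k\}$, followed by a uniform sequence of that length.

In the \emph{noiseless} case the observation is $F(\pi)$ itself, and we may take $\delta=F(\pi^*)$. We define $\gamma_r(c)$ as the supremum of all $\gamma$ for which some $r$-round algorithm with polynomially many noiseless samples satisfies $\E[F(\pi^\diamond)]\ge(\gamma-o(1))F(\pi^*)$ on every instance, as $n\to\infty$. Our algorithm also tolerates noise, at an additive cost of $O(\delta/n)$.

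\section{Algorithm Design}
Given weights $W(i,t)$ for placing item $i$ at position $t$, let $W(\pi)=\sum_{t=1}^kW(\pi_t,t)$. The following is a bipartite matching problem, so it can be solved in polynomial time.
\begin{center}
\fbox{\textbf{P.1}\quad Maximize $W(\pi)$ over all sequences $\pi$ of length $k$.}
\end{center}
We use two kinds of weights.

The first kind measures items against a \emph{context}, which is a sequence $\sigma$ of length $k$. Let $\sigma^{-i}$ be $\sigma$ with item $i$ deleted if it is present, and let $\oplus$ denote appending. Define
\[
\Delta_\sigma(i,t)=F(\sigma^{-i}_{[t-1]}\oplus i)-F(\sigma^{-i}_{[t-1]})=\sum_{j\ge t}f_j(i\mid\sigma^{-i}_{[t-1]}).
\]
The \emph{successor} $\sigma'$ of $\sigma$ is the solution of \textbf{P.1} with weights $\Delta_\sigma$. The first context is a uniformly random sequence $\Pi$ of length $k$. For this context, the quantities $F,U,H$ and $\Delta_\Pi$ are understood as expectations over $\Pi$. Each round replaces every context by its successor.

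The second kind measures how much an item loses when it is slightly delayed. Let $T\ge2$ be an integer, chosen in Lemma~\ref{lem:strict} as a function of $c$ and $r$. (If (\ref{eq:cond}) holds, any $T$ will do.) Let $t^+$ be the $t$-th positive integer that is not a multiple of $T$, and define
\[
K(i,t)=\E[F(\Pi)\mid \Pi_t=i]-\E[F(\Pi)\mid\Pi_{t^+}=i].
\]
If $t^+>k$, the second condition is read as $i\notin\Pi$. Let $\hat\sigma$ solve \textbf{P.1} with weights $K$. Its \emph{delayed version} $\check\sigma$ has $\hat\sigma_t$ at position $t^+$ whenever $t^+\le k$. The remaining positions, which are the multiples of $T$, hold distinct uniformly random \emph{fillers} from $\Omega\setminus\hat\sigma$.

The sequence $\check\sigma$ is deliberately a bad ranking. It is useful because a context of low value masks little of the value of other items.

\begin{algorithm}[ht]
\caption{Sequencing-in-Rounds}\label{alg}
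\begin{algorithmic}[1]
\STATE $\mathcal C_0\leftarrow\{\Pi\}$
\FOR{$l=1,\dots,r$}
\STATE use round $l$ to estimate $F(\sigma)$ and $\Delta_\sigma$ for all $\sigma\in\mathcal C_{l-1}$, and also $K$ if $l=1$
\STATE give each $\sigma\in\mathcal C_{l-1}$ the score $F(\sigma)$
\STATE $\mathcal C_l\leftarrow\{\sigma':\sigma\in\mathcal C_{l-1}\}$
\IF{$l=1$ and $r\ge2$}
\STATE add $\hat\sigma$ and $\check\sigma$ to $\mathcal C_1$
\ENDIF
\ENDFOR
\STATE for each $\sigma\in\mathcal C_{r-1}$, give $\sigma'$ the score $\beta\Delta_\sigma(\sigma')$
\RETURN a sequence $\pi^\diamond$ of highest score (a fresh random sequence if this is $\Pi$)
\end{algorithmic}
\end{algorithm}

The first round needs only two-stage uniform samples, and every round uses $O(n^8)$ samples (Lemma~\ref{lem:est} in the appendix).

\section{Hard Instance Design}\label{sec:hard}
Most items are \emph{poor}. Every other item has a \emph{type}, which indicates its best position, and belongs to one of $r+1$ increasingly rare \emph{layers}. The items of the last layer are \emph{good}.

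A good item of type $t$ is valuable to the $t$-th group of customers, but the items placed before it erode this value. An item of the same type in an earlier layer shows the same total erosion. However, part of its loss is charged to less patient groups, and each such part is used up before that group stops browsing. The total utility does not reveal which group bears the loss.

\paragraph{Constants.}
Let
\[
\lambda=\min\Big\{1,\frac{c}{h_0+h_1}\Big\},\qquad \bar\rho=\beta-\lambda(\beta-\rho_r).
\]
Put $\eta_l=\lambda h_l$ for $0\le l\le r$, and $\eta_{r+1}=0$, $\kappa=\eta_1/c$, $d=1-2\eta_0$. By (\ref{eq:rec}), $h_0\le c\beta$ and $h_l\le\beta h_{l-1}$. Hence $\lambda\ge1/2$ and, for $1\le l\le r$,
\begin{equation}\label{eq:eta}
\eta_l\le\beta\eta_{l-1},\qquad \eta_0+\eta_1\le c,\qquad \eta_0/c\le\bar\rho,\qquad \beta(1-\eta_{l-1})+\eta_l=\bar\rho .
\end{equation}
We also have
\begin{equation}\label{eq:side}
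\kappa+\eta_0\le1,\qquad cd\ge\beta\eta_0,\qquad cd\ge2\beta\eta_1 .
\end{equation}
The first inequality follows from $\eta_0+\eta_1\le c$. The second says $(1+c)\eta_0\le c$, which follows from $\eta_0\le c\beta$. The third says $2c\eta_0+2\beta\eta_1\le c$. Its left side is at most $\eta_0+\eta_1\le c$ if $c\le1/2$, and at most $2\eta_0\le2c\beta\le c$ if $c\ge1/2$.

\paragraph{Sizes.}
Fix a large integer $m$, the number of types. Let $\mu_j=\frac1j-\frac1{j+1}$ and $\mathcal H_m=\sum_{j=1}^m\frac1j$. For sufficiently large $k$, define
\begin{gather*}
\Lambda=\Big\lceil\frac{rm(m+1)}{c}\Big\rceil,\qquad \Gamma_0=6(m+1)\Lambda,\qquad \Gamma=\big\lfloor\Gamma_0(n/k)^{1/(r+1)}\big\rfloor,\\
L=\Big\lfloor\frac{k}{m\Lambda\Gamma_0^{r+1}}\Big\rfloor,\qquad B=\Lambda L,\qquad \xi=\frac{rL}{cB}.
\end{gather*}
These choices ensure
\[
(rm+1)L\le B,\qquad m(m+1)\xi\le1,\qquad (m+1)B\le k,\qquad mB\Gamma^{r+1}\le n .
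\]

\paragraph{Items.}
A \emph{class} is a pair $q=(l,t)$ of a layer $l\in\{1,\dots,r+1\}$ and a type $t\in\{1,\dots,m\}$. Whenever $q$ appears, $l$ and $t$ denote its layer and type. For each $t$ and $l$, exactly $B\Gamma^{r+1-l}$ items have type $t$ and layer at least $l$. In particular, there are $B$ good items of each type. All remaining items are poor; they have layer $0$ and no type. The assignment of items to classes is uniformly random.

Let $L_q=L$ if $l\le r$, and $L_q=B$ if $l=r+1$. For a set $S$, let $x_0$ count its poor items, let $x_q$ count its items of class $q$, and put $\bar x_q=\min\{x_q,L_q\}$. The \emph{load} of $S$ is
\[
w=w(S)=\frac1B\Big(\eta_0x_0+\sum_q\eta_l\,(x_q-\bar x_q)\Big).
\]
An item of class $q$ that is added to $S$ is \emph{early} if $x_q<L_q$, and \emph{late} otherwise. Good items are always early.

\paragraph{Functions.}
For each class $q$ and each $j\in\{1,\dots,m\}$, define a number $D_{t,j}\ge0$ and an interval $I_{q,j}$ as follows.
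\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c}
 & D_{t,j} & I_{q,j}\\ \hline
j<t & d\mu_j & [(j-1)\eta_{l-1},\ j\eta_{l-1}]\\
j=t & \kappa\mu_t+(t-1)(1-\kappa-\eta_0)\mu_t & [(t-1)\eta_{l-1},\ (t-1)\eta_0]\\
j>t & \kappa\mu_j & [0,0]
\end{array}
\]
The numbers $D_{t,j}$ do not depend on the layer. For every layer, the intervals $I_{q,1},\dots,I_{q,t}$ tile the same interval $[0,(t-1)\eta_0]$.

Let $b_{q,j}$ be the right endpoint of $I_{q,j}$, and let $|\cdot|$ denote length. Define
\begin{align*}
e_{q,j}(w)&=\xi+D_{t,j}+\mu_t\,\big|I_{q,j}\cap[w,\infty)\big|, \qquad\qquad v_j=\xi+\eta_0\mu_j/c,\\
\Phi_j(\bar x,w)&=\sum_q\Big(\bar x_q\,e_{q,j}(w)+L_q\mu_t\min\{w,b_{q,j}\}\Big),\\
\hat f_j(S)&=\Phi_j(\bar x,w)+\beta v_jx_0+\beta\sum_q e_{q,j}(0)\,(x_q-\bar x_q).
\end{align*}
The instance has $f_{(j+1)B}=\hat f_j$ for $j=1,\dots,m$, and all its other functions are zero.

\section{Performance Analysis}
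We first analyze Algorithm~\ref{alg}, then analyze the hard instance, and finally combine the two.

\subsection{The Algorithm}
\begin{lemma}\label{lem:basic}
For every context $\sigma$ and every sequence $\pi$ of length $k$,
\[
F(\pi)-H(\sigma)\le\Delta_\sigma(\pi)\le U(\pi).
\]
\end{lemma}
\emph{Proof:} It suffices to treat a fixed $\sigma$, since we can then average over $\Pi$. The upper bound follows from submodularity. For the lower bound, observe that
\begin{equation}\label{eq:ctx}
g_j(i\mid X)\le g_j(i\mid\sigma^{-i}_{[t-1]})\qquad\text{for every set }X\supseteq\sigma_{[t-1]}.
\end{equation}
Indeed, if $i\in X$ the left side is zero, and otherwise $\sigma^{-i}_{[t-1]}=\sigma_{[t-1]}\subseteq X$. Hence
\[
g_j(\pi_{[j]})\le g_j(\sigma_{[j]})+\sum_{t\le j}g_j(\pi_t\mid\sigma_{[j]})\le g_j(\sigma_{[j]})+\sum_{t\le j}g_j(\pi_t\mid\sigma^{-\pi_t}_{[t-1]}).
\]
Add $\beta u_j(\pi_{[j]})$ to both ends and sum over $j$. $\Box$

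\medskip
In the next two proofs we scale the instance so that $F(\pi^*)=1$, and we treat all estimates as exact. Lemma~\ref{lem:est} shows that estimation costs $O(\delta/n)$. Let $V$ be the highest score and let $\varepsilon=V-\rho_r$. Every candidate is worth at least its score, because $F(\sigma')\ge\beta U(\sigma')\ge\beta\Delta_\sigma(\sigma')$. Thus $\E[F(\pi^\diamond)]\ge\rho_r+\E[\varepsilon]$.

\begin{lemma}\label{lem:chain}
Algorithm~\ref{alg} satisfies $\E[F(\pi^\diamond)]\ge\rho_rF(\pi^*)-O(\delta/n)$.
\end{lemma}
\emph{Proof:} Let $\sigma\in\mathcal C_l$ with $l\le r-1$. Lemma~\ref{lem:basic} and the optimality of $\sigma'$ give
\[
U(\sigma')\ge\Delta_\sigma(\sigma')\ge\Delta_\sigma(\pi^*)\ge1-H(\sigma).
\]
Considering the score of $\sigma'$, we obtain
\begin{equation}\label{eq:score}
V\ge\beta(1-H(\sigma))+H(\sigma')\ \text{ if } l<r-1,\qquad V\ge\beta(1-H(\sigma))\ \text{ if } l=r-1.
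\end{equation}
Subtract $\rho_r=\beta(1-h_l)+h_{l+1}$. In the first case this gives $\beta(h_l-H(\sigma))\le\varepsilon+h_{l+1}-H(\sigma')$, and in the second it gives $\beta(h_l-H(\sigma))\le\varepsilon$. By backward induction on $l$,
\begin{equation}\label{eq:chain}
H(\sigma)\ge h_l-\varepsilon\sum_{i=1}^{r-l}\beta^{-i}\qquad\text{for all }\sigma\in\mathcal C_l,\ 0\le l\le r-1.
\end{equation}
For the first context, (\ref{eq:split}) gives $H(\Pi)\le cV=h_0+c\varepsilon$. Together with (\ref{eq:chain}) for $l=0$, this forces $\varepsilon\ge0$. $\Box$

\begin{lemma}\label{lem:strict}
If (\ref{eq:cond}) fails, there are $T$ and $\varepsilon_0>0$, depending only on $c$ and $r$, such that Algorithm~\ref{alg} satisfies $\E[F(\pi^\diamond)]\ge(\rho_r+\varepsilon_0)F(\pi^*)-O(\delta/n)$.
\end{lemma}
\emph{Proof:} Here $r\ge2$ and $h_0+h_1>c$. The constants hidden in this proof do not depend on $T$. Let $\bar u_j=u_j(\Omega)/n$ and $\bar U=\E[U(\Pi)]=\sum_jj\bar u_j$, so that $\bar U\le1/\beta$. Put $a_j=j-\lfloor j/T\rfloor$, and note that $t\le j<t^+$ if and only if $a_j<t\le j$. The singleton value that a sequence loses by being delayed is therefore
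\[
A(\pi)=\sum_ju_j(\pi_{[j]}\setminus\pi_{[a_j]}).
\]

\emph{Step 1: the values $U(\sigma)$ are constrained.} For $\sigma\in\mathcal C_l$ with $l\in\{0,1\}$, we have $H(\sigma)\le cU(\sigma)$ and $\beta U(\sigma)+H(\sigma)\le V$. By (\ref{eq:chain}),
\[
h_l/c-O(\varepsilon)\le U(\sigma)\le(\rho_r-h_l)/\beta+O(\varepsilon).
\]
By (\ref{eq:rec}), this means
\begin{equation}\label{eq:window}
|\bar U-h_0/c|=O(\varepsilon),\qquad h_1/c-O(\varepsilon)\le U(\sigma)\le1-h_0+O(\varepsilon)\quad\text{for }\sigma\in\mathcal C_1 .
\end{equation}

\emph{Step 2: the optimum is sensitive to delay.} The successor $\Pi'$ of $\Pi$ lies in $\mathcal C_1$. Hence $\Delta_\Pi(\pi^*)\le\Delta_\Pi(\Pi')\le U(\Pi')\le1-h_0+O(\varepsilon)$, and so $c\bar U+\Delta_\Pi(\pi^*)-1\le O(\varepsilon)$. Lemma~\ref{lem:delay} in the appendix now gives
\[
A(\pi^*)\ge h_0/c-O(T\varepsilon).
\]

\emph{Step 3: so is $\hat\sigma$.} Let $R_s$ be a uniformly random $s$-subset of $\Omega\setminus\{i\}$. Given $\Pi_t=i$, the set $\Pi_{[j]}$ is distributed as $R_j$ for $j<t$ and as $R_{j-1}\cup\{i\}$ for $j\ge t$. Thus
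\[
K(i,t)=\sum_{j\le k:\ t\le j<t^+}\Big(\E[f_j(R_{j-1}\cup\{i\})]-\E[f_j(R_j)]\Big).
\]
Each summand is the expected marginal of $i$ on $R_{j-1}$, minus that of a random further item. The former lies in $[\beta f_j(\{i\}),f_j(\{i\})]$ and the latter in $[0,2\bar u_j]$. Therefore $\beta A(\pi)-2\bar U/T\le K(\pi)\le A(\pi)$ for every $\pi$, and
\[
A(\hat\sigma)\ge K(\hat\sigma)\ge K(\pi^*)\ge\beta h_0/c-O(T\varepsilon+1/T).
\]

\emph{Step 4: the delayed context has low value.} We have $U(\check\sigma)=U(\hat\sigma)-A(\hat\sigma)+Y$, where $Y$ is the contribution of the fillers. They are drawn from at least $n/2$ items, so $\E[Y]\le2\bar U/T$. Apply the lower bound in (\ref{eq:window}) to $\check\sigma$ and the upper bound to $\hat\sigma$:
\[
h_1/c\le1-h_0-\beta h_0/c+Y+O(T\varepsilon+1/T).
\]
Since $h_0+\beta h_0/c=h_0/c$, taking expectations yields $h_0+h_1-c\le C\,(T\,\E[\varepsilon]+1/T)$ for some $C=C(c,r)$. Choose $T\ge2C/(h_0+h_1-c)$. Then $\E[\varepsilon]\ge(h_0+h_1-c)/(2CT)>0$. $\Box$

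\subsection{The Hard Instance}
\begin{lemma}\label{lem:valid}
Each $\hat f_j$ is monotone and submodular, vanishes on $\emptyset$, and has curvature $c$.
\end{lemma}
\emph{Proof:} Clearly $\hat f_j(\emptyset)=0$. Let $\chi(w)=\mathbf 1[w<(j-1)\eta_0]$. We first show that, for every class $q$ and every $w\ge0$,
\begin{equation}\label{eq:key}
e_{q,j}(w)\ge\beta e_{q,j}(0)+\eta_l\mu_j\chi(w)+c\xi .
\end{equation}
Equivalently, $Q:=cD_{t,j}+\mu_t\big(|I_{q,j}\cap[w,\infty)|-\beta|I_{q,j}|\big)$ is at least $\eta_l\mu_j\chi(w)$. We check four cases, using (\ref{eq:eta}), (\ref{eq:side}) and the fact that $\mu_t\le\mu_j$ for $j<t$.
\begin{itemize}
\item If $j>t$, then $Q=\eta_1\mu_j\ge\eta_l\mu_j$.
\item If $j=t$, then $|I_{q,j}|\le(t-1)\eta_0$, so $Q\ge\mu_j\big(\eta_1+(t-1)(c-\eta_0-\eta_1)\big)\ge\eta_l\mu_j$.
\item If $j<t$ and $l\ge2$, then $Q\ge\mu_j(cd-\beta\eta_1)\ge\beta\eta_1\mu_j\ge\eta_l\mu_j$.
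\item If $j<t$ and $l=1$, then $Q\ge\mu_j(cd-\beta\eta_0)\ge0$. If moreover $\chi(w)=1$, then $I_{q,j}\subseteq[w,\infty)$, so $Q\ge cd\mu_j\ge\beta\eta_0\mu_j\ge\eta_1\mu_j$.
\end{itemize}

Next, the right derivative of $\Phi_j$ in $w$ is
\[
\sum_q\mu_t\big(L_q-\bar x_q\mathbf 1[w\in I_{q,j}]\big)\,\mathbf 1[w<b_{q,j}].
\]
It is nonnegative, and it is nonincreasing in $w$ and in each $\bar x_q$. Among the good classes only type $j$ can have $b_{q,j}>0$, because $\eta_r=0$. So the derivative is at most $B\mu_j\chi(w)+rL$. Consequently,
\[
J_l(S):=\Phi_j(\bar x,w+\eta_l/B)-\Phi_j(\bar x,w)
\]
does not increase as $S$ grows, and $0\le J_l(S)\le\eta_l\mu_j\chi(w)+c\xi$.

The marginal of an item $i\notin S$ is
\begin{equation}\label{eq:marg}
\hat f_j(i\mid S)=\begin{cases}
\beta v_j+J_0(S)&\text{if $i$ is poor,}\\
e_{q,j}(w(S))&\text{if $i$ is an early item of class $q$,}\\
\beta e_{q,j}(0)+J_l(S)&\text{if $i$ is a late item of class $q$.}
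\end{cases}
\end{equation}
None of these expressions increases as $S$ grows. By (\ref{eq:key}), the third is at most the second at every $S$, so the marginal also does not increase when $i$ turns from early to late. Hence $\hat f_j$ is submodular.

Finally, all marginals of a poor item lie in $[\beta v_j,v_j]$, and all marginals of an item of class $q$ lie in $[\beta e_{q,j}(0),e_{q,j}(0)]$. This gives monotonicity and the curvature bound. $\Box$

\medskip
Only the first $(m+1)B$ positions affect $F$, so we assume from now on that no sequence is longer. For $p\ge1$, call a sequence \emph{$p$-sparse} if it has at most $L$ items of layer at least $p$. The \emph{$p$-view} of the assignment lists $\min\{l,p\}$ for every item, where $l$ is its layer, together with the type of every item that is not poor. The $0$-view is empty.

\begin{lemma}\label{lem:hide}
Let $1\le p\le r$. If $\pi$ is $p$-sparse, then $F(\pi)$ is determined by $\pi$ and the $p$-view.
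\end{lemma}
\emph{Proof:} On every prefix of $\pi$, each class of layer at least $p$ has $x_q=\bar x_q$. So the loads $w_j=w(\pi_{[(j+1)B]})$ are determined by the $p$-view. The same is true of every term of $F(\pi)$, except possibly the terms $\bar x_qe_{q,j}(w_j)$ with $l\ge p$.

We split these terms among the items. An item of class $q$ with $l\ge p$ contributes $\sum_{j=s}^m e_{q,j}(w_j)$, where $s$ is the least $j\ge1$ such that $\pi_{[(j+1)B]}$ contains it. If $s>t$, this does not depend on $l$. If $s\le t$, the only part that could depend on $l$ is $\mu_t$ times
\begin{equation}\label{eq:sum}
\sum_{j=s}^t\big|I_{q,j}\cap[w_j,\infty)\big| .
\end{equation}

Consider any $j<t$. If $(j+1)B>|\pi|$, then $w_j=w_t$. Suppose instead that $(j+1)B\le|\pi|$, which is always the case for $j<s$. The prefix $\pi_{[(j+1)B]}$ has at most $(rm+1)L\le B$ early items. Each of its other items has layer less than $p$ and adds at least $\eta_{p-1}/B$ to the load. Hence
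\[
w_t\ge w_j\ge j\eta_{p-1}\ge j\eta_{l-1}=b_{q,j},
\]
so both $I_{q,j}\cap[w_j,\infty)$ and $I_{q,j}\cap[w_t,\infty)$ have length zero.

We may therefore replace every $w_j$ in (\ref{eq:sum}) by $w_t$ and extend the sum down to $j=1$. By the tiling property, the result is $\big|[0,(t-1)\eta_0]\cap[w_t,\infty)\big|$, which does not depend on $l$. $\Box$

\begin{lemma}\label{lem:gap}
We have $F(\pi^*)\ge B(\mathcal H_m-2)$. Every $(r+1)$-sparse sequence $\pi$ has $F(\pi)\le B(\bar\rho\,\mathcal H_m+3)$.
\end{lemma}
\emph{Proof:} Divide the positions into consecutive blocks $0,1,\dots,m$ of size $B$. An item $i$ that is preceded by the set $S$ contributes $\sum_{j=s}^m\hat f_j(i\mid S)$ to $F$, where $s$ is the number of its block, or $s=1$ for block $0$. From the definitions,
\begin{equation}\label{eq:tail}
\sum_{j=t}^m\big(e_{q,j}(0)-\xi\big)=\kappa\Big(\frac1t-\frac1{m+1}\Big)+(1-\kappa-\eta_{l-1})\Big(\frac1t-2\mu_t\Big),
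\end{equation}
where we used $(t-1)\mu_t=1/t-2\mu_t$.

For the first claim, fill block $0$ with items of layer $r$, and fill block $t\ge1$ with the good items of type $t$. The load stays zero because $\eta_r=0$. By (\ref{eq:marg}) and (\ref{eq:tail}) with $l=r+1$, the utility is at least $B(\mathcal H_m-\kappa-2(1-\kappa))\ge B(\mathcal H_m-2)$.

For the second claim, we show that for every $q$ and $s$,
\begin{equation}\label{eq:tail2}
\sum_{j=s}^m\big(e_{q,j}(0)-\xi\big)\le\frac{1-\eta_{l-1}}{s}.
\end{equation}
For $s>t$ this follows from $\kappa\le1-\eta_0$, and for $s=t$ it follows from (\ref{eq:tail}). For $s<t$, each additional term with $s\le j<t$ equals $d\mu_j+\eta_{l-1}\mu_t\le(1-\eta_{l-1})\mu_j$, and these values $\mu_j$ sum to $1/s-1/t$.

Now apply (\ref{eq:marg}), (\ref{eq:tail2}) and the bound on $J_l$. Apart from an additive $m\xi$ per item, the contributions are at most
\[
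\frac{\eta_0}{cs}\ \text{ for a poor item},\qquad \frac{\beta(1-\eta_{l-1})+\eta_l}{s}\ \text{ for a late item},\qquad 1\ \text{ for an early item}.
\]
By (\ref{eq:eta}), the first two are at most $\bar\rho/s$. An $(r+1)$-sparse sequence has at most $(rm+1)L\le B$ early items. Hence
\[
F(\pi)\le B\bar\rho(\mathcal H_m+1)+B+(m+1)Bm\xi\le B(\bar\rho\,\mathcal H_m+3).\qquad\Box
\]

\begin{lemma}\label{lem:lower}
For every $\tau>0$ there are $\zeta>0$ and $k_0$, depending only on $c$, $r$ and $\tau$, with the following property. Let $k\ge k_0$ and $n\ge2k$. For every $r$-round algorithm that uses at most $(n/k)^{\zeta k}$ noiseless samples, there is an instance on which $\E[F(\pi^\diamond)]\le(\bar\rho+\tau)F(\pi^*)$.
\end{lemma}
\emph{Proof:} Choose $m$ so that $\mathcal H_m>2$ and $(\bar\rho\,\mathcal H_m+3)/(\mathcal H_m-2)\le\bar\rho+\tau/2$. The value $F(\pi^*)$ is the same for all assignments. By averaging, it suffices to bound the expected utility of a deterministic algorithm on the random assignment.

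Let $1\le p\le r+1$ and condition on the $(p-1)$-view. If $p=1$, the items of layer at least $1$ form a uniformly random subset of $\Omega$ of density at most $1/\Gamma$. If $p\ge2$, then independently for each type, the items of layer at least $p$ form a uniformly random $1/\Gamma$ fraction of those of layer at least $p-1$. In both cases, any $L$ given items all have layer at least $p$ with probability at most $\Gamma^{-L}$. So a sequence that is determined by the $(p-1)$-view fails to be $p$-sparse with probability at most
\[
\binom{(m+1)B}{L}\Gamma^{-L}\le\Big(\frac{3(m+1)\Lambda}{\Gamma}\Big)^L\le(k/n)^{L/(r+1)} .
\]

Consider a modified run in which a sequence $\pi$ submitted in round $p$ receives the answer $F(\pi)$ if it is $p$-sparse, and $0$ otherwise. We stop the run with an empty output if it exceeds the sample budget. By Lemma~\ref{lem:hide} and induction, the batch of round $p$ is determined by the $(p-1)$-view, and the output is determined by the $r$-view.

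Since $L$ grows linearly in $k$, we can choose $\zeta$ so that $\zeta k\le L/(2r+2)$ for all large $k$. By a union bound, except with probability at most $2\cdot2^{-L/(2r+2)}$, every sequence of every round $p$ is $p$-sparse and the output is $(r+1)$-sparse. This probability is at most $\tau/2$ for large $k$. Outside this event the modified run coincides with the true run, and Lemma~\ref{lem:gap} bounds its ratio by $\bar\rho+\tau/2$. $\Box$

\medskip
The bound $(n/k)^{\zeta k}$ exceeds every polynomial in $n$ whenever $k\to\infty$ and $n\ge2k$. Recall also that $\lambda\ge1/2$, and that $\lambda=1$ under (\ref{eq:cond}) by (\ref{eq:thr}). Lemmas~\ref{lem:chain}, \ref{lem:strict} and \ref{lem:lower} therefore give our main result.

\begin{theorem}\label{thm:main}
For every $c\in(0,1)$ and every integer $r\ge1$,
\[
\rho_r(c)\ \le\ \gamma_r(c)\ \le\ \frac{\rho_r(c)+(1-c)}{2}\ <\ 1-c .
\]
Moreover, $\gamma_r(c)=\rho_r(c)$ if and only if $\sum_{i=2}^{r+1}(1-c)^i\le1$.
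\end{theorem}

\subsection{Discussions}
We close with a remark on the number of rounds and a remark on the threshold.

First, since $c\le Z\le1$, Theorem~\ref{thm:main} and (\ref{eq:rec}) give
\[
\tfrac12c^2(1-c)^{r+1}\le1-c-\gamma_r(c)\le c(1-c)^{r+1}.
\]
For every fixed $c$, the number of rounds needed to reach the ratio $1-c-\tau$ is therefore $\log(1/\tau)/\log\frac1{1-c}$, up to an additive constant that depends only on $c$. The lower bound allows arbitrary sampling distributions, exact feedback and unlimited computation. Under (\ref{eq:cond}), nothing is lost by taking the first batch from the two-stage uniform distribution.

Second, condition (\ref{eq:cond}) always holds for $r=1$. For $r=2$ it holds when $c$ is at least about $0.245$. It holds for all $r$ exactly when $(1-c)^2\le c$, that is, when $1-c$ is at most the reciprocal of the golden ratio. When (\ref{eq:cond}) fails, we have shown that $\rho_r<\gamma_r(c)\le\bar\rho$, but we have not determined $\gamma_r(c)$ exactly.

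\section{Appendix}
\begin{lemma}\label{lem:est}
With $O(n^8)$ samples per round, and with two-stage uniform samples in the first round, all values $F(\sigma)$, $\Delta_\sigma(i,t)$ and $K(i,t)$ used by Algorithm~\ref{alg} can be estimated within $\delta/n^2$, with probability $1-e^{-\Omega(n)}$. Using these estimates lowers the guarantees of Lemmas~\ref{lem:chain} and \ref{lem:strict} by $O(\delta/n)$.
\end{lemma}
\emph{Proof:} The estimation follows \citet{yuan} and \citet{power}. Each value needed in the first round is a conditional mean of the observed utility, or a difference of two such means. (The empty sequence has known value zero.) Each condition fixes the length, and possibly also the position or the absence of one item, so it has probability at least $1/n^2$. By a Chernoff bound, $n^8$ samples include at least $n^6/2$ that satisfy each condition, with probability $1-e^{-\Omega(n)}$.

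A later round has at most three contexts, so it needs the values of $O(n^2)$ fixed sequences. We submit each of them $n^6$ times. In every round, Hoeffding's inequality bounds the probability that a given mean is off by more than $\delta/(2n^2)$ by $2e^{-n^2/4}$. A union bound proves the first claim.

When all estimates are accurate, every score is correct within $\delta/n$, and every solution of \textbf{P.1} is optimal for the true weights within $2\delta/n$. Redefine $V$ as the highest estimated score plus $3\delta/n$. Then $F(\sigma)\le V$ for all contexts and (\ref{eq:score}) still holds, so (\ref{eq:chain}), (\ref{eq:window}) and $\varepsilon\ge0$ hold unchanged. Steps 2 and 3 of Lemma~\ref{lem:strict} each use optimality once more, which adds $O(T\delta/n)$ to its final inequality. The output is worth at least $V-4\delta/n$. The failure event costs at most $e^{-\Omega(n)}\delta$. $\Box$

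\begin{lemma}\label{lem:delay}
With the notation of Lemma~\ref{lem:strict}, every sequence $\pi$ of length $k$ satisfies
\[
c\bar U\le cA(\pi)+2T\big(c\bar U+\Delta_\Pi(\pi)-F(\pi)\big).
\]
\end{lemma}
\emph{Proof:} Fix $j$. Let $X_t=\E[g_j(\pi_t\mid\Pi^{-\pi_t}_{[t-1]})]\ge0$ for $t\le j$, and let
\[
z_j=cj\bar u_j+\sum_{t\le j}X_t-g_j(\pi_{[j]}).
\]
The modular parts of $\Delta_\Pi(\pi)$ and $F(\pi)$ cancel, so $\sum_jz_j=c\bar U+\Delta_\Pi(\pi)-F(\pi)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
cj\bar u_j\le2Tz_j+c\,u_j(\pi_{[j]}\setminus\pi_{[a_j]}).
\end{equation}
Since $g_j\le cu_j$, we have $\E[g_j(\Pi_{[s]})]\le cs\bar u_j$. Together with (\ref{eq:ctx}), this gives
\begin{equation}\label{eq:union}
\E[g_j(\pi_{[a]}\cup\Pi_{[s]})]\le cs\bar u_j+\sum_{t\le a}X_t\qquad\text{whenever }1\le a\le j\text{ and }a-1\le s\le j.
\end{equation}
Taking $a=j$ and $s=j-1$ shows that $z_j\ge c\bar u_j\ge0$. This proves (\ref{eq:goal}) for $j<T$.

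Now let $j\ge T$ and $a=a_j$, so that $j/(j-a)\le2T$. For $s=0,\dots,j$, define
\[
\psi(s)=\E[g_j(\pi_{[a]}\cup\Pi_{[s]})]-cs\bar u_j-\sum_{t\le a}X_t .
\]
The sequence $\psi$ is concave, because submodularity and symmetry give
\[
\E[g_j(\Pi_{s+1}\mid\pi_{[a]}\cup\Pi_{[s]})]\le\E[g_j(\Pi_{s+1}\mid\pi_{[a]}\cup\Pi_{[s-1]})]=\E[g_j(\Pi_{s}\mid\pi_{[a]}\cup\Pi_{[s-1]})].
\]
By (\ref{eq:union}), $\psi(a)\le0$. By monotonicity, submodularity and (\ref{eq:ctx}),
\[
g_j(\pi_{[j]})\le\E[g_j(\pi_{[a]}\cup\Pi_{[j]})]+\sum_{a<t\le j}X_t,
\]
which says that $\psi(j)\ge-z_j$. Concavity gives $j\psi(a)\ge(j-a)\psi(0)+a\psi(j)$, and hence $\psi(0)\le\frac{a}{j-a}z_j$. Finally, by subadditivity of $g_j$ and $X_t\ge0$,
\begin{align*}
cj\bar u_j=z_j+g_j(\pi_{[j]})-\sum_{t\le j}X_t
&\le z_j+\psi(0)+g_j(\pi_{[j]}\setminus\pi_{[a]})\\
&\le\frac{j}{j-a}\,z_j+c\,u_j(\pi_{[j]}\setminus\pi_{[a]}),
\end{align*}
which proves (\ref{eq:goal}). $\Box$

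\end{document}
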